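# Query Learning of Regular Languages over High-Dimensional Ordered Alphabets

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the learning of regular languages over the vector alphabet $[1,\sigma]^d$ from a minimally adequate teacher whose counterexamples are arbitrary. The size $K$ of a target is the number of lower corners of its transition regions, which for $d=1$ is the number of intervals. We give a randomized learner whose expected running time is $K^{O(\log d)}$ times a polynomial in $\log\sigma$ and the counterexample length. Its hypotheses are DFAs whose transitions are computed by circuits over threshold tests. A second, deterministic learner runs in polynomial time when $d=O(\log K/\log\log K)$.**

## 1. Introduction

Angluin [1] showed that regular languages are efficiently learnable from a *minimally adequate teacher (MAT)*, who answers *membership queries (MQs)* and *equivalence queries (EQs)*. Her algorithm and its refinement by Rivest and Schapire [2] examine every letter at every state, which is infeasible for large alphabets. Mens and Maler [3] avoided this for totally ordered alphabets by labeling transitions with intervals, assuming a teacher who returns smallest counterexamples. Chubachi et al. [4] removed that assumption. Over $[1,\sigma]$ their learner asks $K$ EQs and $O(K(n+\log m+\log\sigma))$ MQs, where $n$ is the number of states, $K$ the number of intervals, and $m$ the length of the longest counterexample.

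Mens and Maler also sketched an extension to letters that are $d$-dimensional vectors. There each state has a *monotone partition* of the alphabet, described by finitely many points. Chubachi et al. left vector alphabets as future work. Fixing one coordinate threshold at a time by binary search is still possible, but the thresholds span a grid of up to $K^d$ cells, so examining every cell takes time $K^{O(d)}$.

Later work does not remove this difficulty. Argyros and D'Antoni [5] reduce the learning of symbolic automata to the learning of their guards. Disjoint boxes are learnable in polynomial time [6], but a monotone partition may need exponentially many boxes. A single monotone guard is easy to learn. However, until two states have been distinguished, the learner sees only the union of the blocks leading to them, and such unions may alternate many times along an increasing chain. The learners of Takimoto et al. [7] and Bshouty [8] have time bounds exponential in the number of alternations or of monotone components. Already for $\sigma=2$ the problem contains the monotone term decision lists of Guijarro et al. [9]. With unlimited computation, the halving algorithm [10] needs only polynomially many EQs, so the question is what can be done in reasonable time.

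This paper reduces the exponent from $O(d)$ to $O(\log d)$ under the standard MAT model. Let $K$ be the number of *corners* of the target (Definition 2). It is at most the number of minimal elements of the blocks of any monotone partitions describing the target, and it equals the parameter of [4] when $d=1$. Our randomized learner asks, in expectation, $K^{O(\log d)}$ EQs and $K^{O(\log d)}\log m+O(dK\log\sigma)$ MQs. Its expected time is $K^{O(\log d)}\,\mathrm{poly}(m,\log\sigma)$. It needs no bound on the number of alternations. Its hypotheses compute transitions by circuits that may be larger than the target, and the constant in the exponent is very large. We also give a simple deterministic learner that runs in polynomial time for $d=O(\log K/\log\log K)$.

The main algorithm evaluates a transition by recursive majority votes over random downward walks. This device comes from Gopalan et al. [11], who used it for Boolean functions of low sensitivity. Our functions need not have low sensitivity. We learn a tree of lower bounds for the walks, in which each level halves the number of sensitive coordinates. Two facts keep the branching of this tree polynomial in $K$, although each coordinate has many values. The first is a known result on committee selection [12], [13]. The second is an entropy bound on sequences of vectors that increase in most coordinates. Related sequences were studied by Gowers and Long [14].

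## 2. Preliminaries

We write $[a,b]$ for the set of integers from $a$ to $b$, and $\varepsilon$ for the empty string. The base of $\log$ is 2. Vectors are ordered coordinatewise, $x\vee y$ is the coordinatewise maximum, and $\mathbf 1=(1,\dots,1)$. The vector $x[j\leftarrow c]$ is $x$ with its $j$th coordinate replaced by $c$. We put
$$D(x,y)=\{\,j\mid x_j>y_j\,\}.$$

### 2.1. DFA on a Vector Alphabet

Let $\Sigma=[1,\sigma]^d$. A *deterministic finite automaton* (DFA) is a tuple $M=(Q,\Sigma,\delta,q_0,F)$ with a total transition function $\delta:Q\times\Sigma\to Q$, extended to strings as usual. A *grid* is a set $G=B_1\times\dots\times B_d$ with $1\in B_j\subseteq[1,\sigma]$. The alphabet itself is a grid.

**Definition 1.** Let $f$ be a function on a grid $G$. A point $t\in G$ is a *corner of* $x\in G$ if $t\le x$ and $f$ is constant on $\{z\in G\mid t\le z\le x\}$. A *corner set* of $f$ is a subset of $G$ containing a corner of every $x\in G$.

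**Definition 2.** For each state $q$ of the minimum DFA of a regular language, fix a smallest corner set $A_q$ of $\delta(q,\cdot)$. The *number of corners* of the language is $K=\sum_q|A_q|$.

Every $A_q$ contains $\mathbf 1$, so the number $n$ of states is at most $K$. For $d=1$, the set $A_q$ consists of the left ends of the maximal intervals on which $\delta(q,\cdot)$ is constant.

A corner set of $f$ is also a corner set of any function obtained by merging values of $f$. Hence any DFA for the language, minimum or not, bounds $K$ from above. In particular, the transitions of a state may be given in any of the following ways.

- By boxes covering $\Sigma$, each leading to one state. Their least points form a corner set.
- By a monotone partition, that is, one in which a block containing $x$ and $z$ contains every $y$ with $x\le y\le z$. The minimal elements of the blocks form a corner set. Several blocks may lead to the same state.
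- By a list of rules "if $x\ge t_i$ go to $q_i$", where the first applicable rule is used and the last $t_i$ is $\mathbf 1$. The points $t_i$ form a corner set.

**Example 1.** Let $d$ be even, and consider the test "$x_{2i-1}+x_{2i}>\sigma+1$ for some $i$". Its $d(\sigma-1)/2$ minimal solutions, together with $\mathbf 1$, form a corner set. The set of letters failing the test has $\sigma^{d/2}$ maximal elements, so it is not a union of fewer than $\sigma^{d/2}$ boxes.

### 2.2. MAT Learning

Let $L_*\subseteq\Sigma^*$ be the target. An MQ on $w$ returns $\mathrm{MEM}(w)$, which is $+$ if $w\in L_*$ and $-$ otherwise. An EQ on a DFA returns *yes* if the DFA accepts exactly $L_*$. Otherwise it returns any misclassified string, chosen with full knowledge of the hypothesis and of the history.

The transitions of a hypothesis are given by Boolean circuits whose inputs are tests $a_j\ge c$ on the current letter $a$. The learner knows $d$, but neither $n$ nor $K$. We let $m$ bound the length of counterexamples. In asymptotic bounds, each of $K$, $d$, $m$ and $\sigma$ is read as at least 2.

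## 3. Learning Regular Languages on Vector Alphabets

### 3.1. Observation Table

We first reduce the problem to learning one function on a small grid. This step combines the techniques of [2], [4], [5] and [6].

**Definition 3.** A *grid learner* is given a grid $G$ and may ask for values of an unknown function $f$ on $G$. It maintains a hypothesis $h$ on $G$ that takes only values it has received as answers. It updates $h$ whenever it is handed a *counterexample*, a point $x$ with $h(x)\ne f(x)$. The pair $(G,f)$ is *$K$-bounded* if $|B_j|\le K$ for all $j$ and $f$ has a corner set of size at most $K$.

Our observation table consists of finite sets $S,E\subseteq\Sigma^*$, both containing $\varepsilon$, and a grid $G$. Let $\mathrm{row}(u)=(\mathrm{MEM}(u\cdot e))_{e\in E}$. The members of $S$ will always have distinct rows, so $|S|\le n$. For $s\in S$ let $f_s(a)=\mathrm{row}(s\cdot a)$. Let $\mu(a)$ be the greatest point of $G$ below $a$.

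We run one grid learner for each $f_s$, with hypothesis $h_s$, and answer its queries by MQs. The hypothesis DFA has state set $S$, initial state $\varepsilon$, and accepting states $S\cap L_*$. Its transition $\delta(s,a)$ is the member of $S$ whose row is $h_s(\mu(a))$.

Whenever a computed value $f_s(a)$ is not the row of a member of $S$, we add $s\cdot a$ to $S$ and immediately begin a new phase of Algorithm 1. Thus $\delta$ is well defined at every EQ.

**Algorithm 1** Learning a DFA with grid learners

```
let S = E = {ε} and B_1 = ... = B_d = {1};
loop                                            /* one phase */
  compute row(s) and start a fresh grid learner for f_s, for all s in S;
  repeat
    ask an EQ; if the answer is yes, return the hypothesis;
    find s in S, a in Σ, v in Σ* with MEM(s·a·v) ≠ MEM(δ(s,a)·v);
    let b = μ(a);
    if MEM(s·a·v) ≠ MEM(s·b·v) then
      find z in Σ and j with b_j < z_j ≤ a_j and
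           MEM(s·z·v) ≠ MEM(s·z[j ← z_j − 1]·v);
      add z_j to B_j;
    else if h_s(b) = f_s(b) then add v to E and s·b to S;
    else hand b to the grid learner for f_s;
  until S or G has changed
end loop
```

**Lemma 1.** Algorithm 1 has at most $(d+1)K$ phases and starts at most $(d+1)K^2$ grid learners, each on a $K$-bounded pair. Every failed EQ ends a phase or yields a counterexample for a grid learner. Computing a value of $f_s$ costs at most $n$ MQs, and finding $s,a,v$ costs $O(\log m)$ MQs. All searches for $z,j$ together cost $O(dK\log(d\sigma))$ MQs.

*Proof.* Given a counterexample $w$, let $s_i$ be the hypothesis state after $i$ letters and $v_i$ the remaining suffix. The values $\mathrm{MEM}(s_i\cdot v_i)$ for $i=0$ and $i=|w|$ differ. A binary search finds two consecutive indices where they differ, which gives $s,a,v$.

In the first branch, $z$ and $j$ are found by binary search along an increasing path of unit steps from $b$ to $a$. This path has length below $d\sigma$. The value $z_j$ is new, since $B_j$ has no element in $[b_j+1,a_j]$. If $s$ reaches the target state $q$, any corner $t\in A_q$ of $z$ must have $t_j=z_j$. Hence $B_j$ contains only $j$th coordinates of points of $\bigcup_qA_q$. So $|B_j|\le K$, and this branch is taken at most $d(K-1)$ times.

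In the second branch, $s\cdot b$ has the same row as $\delta(s,a)$, and $v$ separates these two strings. So the rows of the enlarged $S$ are distinct. The set $S$ grows at most $n-1$ times, and $E$ grows only together with $S$. This gives all the stated counts.

Finally, $f_s$ is obtained by merging values of the target transition function at $q$, so $A_q$ is a corner set of $f_s$ on $\Sigma$. Replace each $t\in A_q$ by the least point of $G$ above it, discarding $t$ if there is none. The result is a corner set of $f_s$ on $G$. □

From now on we fix a $K$-bounded pair $(G,f)$. All points belong to $G$.

### 3.2. Tree of Lower Bounds

We use the constants
$$\eta=1/600,\qquad \gamma=\eta/96,\qquad r=4/\gamma^2 .$$

**Definition 4.** In a *tree of lower bounds*, each node $u$ has a *base* $y\in G$ and a *scale* $\ell$, which is a power of two. The root has base $\mathbf 1$, and its scale is the least power of two greater than $d$. A node of scale 1 is a leaf and stores $f(y)$.

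A node of scale $\ell=2\lambda\ge2$ stores a *pool* of points $p\ge y$ with $|D(p,y)|=\lambda$. A *join* of this node is a point $y'=y\vee p_1\vee\dots\vee p_i$, where $0\le i\le r$ and $p_1,\dots,p_i$ are in its pool. The join is *wide* if $|D(y',y)|\ge48\lambda$, and *narrow* otherwise. The node has one child of base $y'$ and scale $\lambda$ for each narrow join $y'$.

**Definition 5.** The child with base $y'$ *fits* a point $x$ if $y'\le x$ and
$$|D(p,y')|\le\eta\lambda$$
for every point $p\le x$ in the pool of its parent.

A child that fits $x$ also fits every $z$ with $y'\le z\le x$.

To find a fitting child we use the next lemma. If coordinates are read as voters and points as candidates, it is a weak form of a theorem of Jiang et al. [12]; see also [13]. We include a short proof based on their use of lotteries.

**Lemma 2.** Let $P$ be a non-empty finite set of points and $W$ a set of coordinates. There is a coordinatewise maximum $g$ of at most $r$ points of $P$ such that $|D(p,g)\cap W|\le\gamma|W|$ for every $p\in P$.

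*Proof.* Consider the zero-sum game in which one player picks $r$ points of $P$, with maximum $g$, and pays $|D(p,g)\cap W|$ to the other, who picks $p\in P$. Against any mixed strategy for $p$, the first player can draw $r$ independent points from that same strategy. The expected payment is then at most $|W|/(r+1)$, because a given one of $r+1$ independent, identically distributed numbers is strictly largest with probability at most $1/(r+1)$. By the minimax theorem, there is a random $g$ with
$$\sum_{j\in W}\Pr[g_j<p_j]\le |W|/(r+1)\qquad\text{for all }p\in P.$$

Let $\theta_j$ be the largest integer with $\Pr[g_j<\theta_j]\le\gamma/2$. If $p_j>\theta_j$, then $\Pr[g_j<p_j]>\gamma/2$. So each $p\in P$ has $p_j>\theta_j$ for at most $2|W|/(\gamma(r+1))\le\gamma|W|/2$ coordinates of $W$. By averaging, some outcome of $g$ has $g_j<\theta_j$ for at most $\gamma|W|/2$ coordinates of $W$. Since $p_j>g_j$ implies $p_j>\theta_j$ or $g_j<\theta_j$, this outcome is as required. □

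**Lemma 3.** Let $u$ be an inner node with base $y$, and let $x\ge y$. If no wide join of $u$ is below $x$, then some child of $u$ fits $x$.

*Proof.* Let $P$ be the set of pool points below $x$. If $P$ is empty, the child with base $y$ fits $x$. Otherwise, note that every join formed from $P$ is below $x$ and hence narrow.

Start with $W=\emptyset$. While some $p\in P$ has $|D(p,y)\setminus W|>\eta\lambda/2$, add $D(p,y)$ to $W$. After $1/\gamma\le r$ such steps we would have $|W|>48\lambda$, and the chosen points would form a wide join. So the process stops earlier, with $|W|<48\lambda$.

Take $g$ from Lemma 2 and let $y'=y\vee g$. This is a narrow join below $x$. For $p\in P$, the set $D(p,y')$ has at most $\eta\lambda/2$ elements outside $W$, and at most $48\gamma\lambda=\eta\lambda/2$ inside $W$. □

### 3.3. Proposed Algorithm

For an inner node $u$, let $\mathrm{wd}_u(x)$ be the number of its wide joins below $x$. Algorithm 2 uses the tree to guess $f(x)$ without asking any query. To *lower* coordinate $j$ at a node with base $y$ means to set it to $y_j$.

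**Algorithm 2** $\mathrm{Eval}(u,x)$, for a node $u$ with base $y\le x$

```
if u is a leaf then
  lower the coordinates in D(x,y) one by one, in increasing order;
  return the stored value f(y);
else if wd_u(x) = 0 then
  return Eval(u', x) for the first child u' that fits x;
else
  for i = 1, 2, 3 independently do
    starting from x, lower the coordinates in D(x,y) in uniformly
      random order, and stop at the first z with wd_u(z) ≤ wd_u(x)/2;
    let v_i = Eval(u, z);
  end for
  return a value occurring at least twice among v_1, v_2, v_3,
    or v_1 if there is none;
```

The child $u'$ exists by Lemma 3, and each walk stops because $\mathrm{wd}_u(y)=0$. A call *visits* the pair $(u,x)$, every pair $(u,z)$ with $z$ on one of its walks, and every pair visited by its recursive calls. The walk at a leaf serves only to define visited pairs.

**Definition 6.** Let $u$ have base $y$ and scale $\ell$, and let $z\ge y$. A coordinate $j$ is *sensitive* at $(u,z)$ if $f(z[j\leftarrow y_j])\ne f(z)$. The pair $(u,z)$ is a *defect* if at least $\ell$ coordinates are sensitive at it. A call $\mathrm{Eval}(u,x)$ *errs silently* if it visits no defect and returns a value other than $f(x)$.

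**Lemma 4.** For every tree of lower bounds, every node $u$, and every $x$ above its base, $\mathrm{Eval}(u,x)$ errs silently with probability at most $1/12$.

*Proof.* We use induction on the scale $\ell$ and, for a fixed node, on $\mathrm{wd}_u(x)$. At a leaf, if $f(x)\neq f(y)$, then some step of the walk changes the value of $f$. The point before that step gives a defect, since $\ell=1$. If $\mathrm{wd}_u(x)=0$, the claim follows from the claim for the child.

Now let $N=\mathrm{wd}_u(x)>0$, and consider one walk $x=z^0,z^1,\dots,z^\tau$. Put $d_i=|D(z^i,y)|$. Condition on the walk up to $z^i$, with $i<\tau$. The next coordinate is uniform in $D(z^i,y)$. More than $N/2$ wide joins are below $z^i$, and each of them exceeds $y$ in at least $24\ell$ of these $d_i$ coordinates. So the expected decrease of $\mathrm{wd}_u$ in this step is at least $12N\ell/d_i$. The total decrease is at most $N$, whence
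$$\mathbf E\sum_{i<\tau}\frac{\ell}{d_i}\le\frac1{12}.$$

If $(u,z^i)$ is not a defect, the next step changes the value of $f$ with conditional probability at most $\ell/d_i$. Therefore the probability that the walk visits no defect and ends with $f(z^\tau)\ne f(x)$ is at most $1/12$. By induction, the call $\mathrm{Eval}(u,z^\tau)$ errs silently with probability at most $1/12$.

Hence each of the three branches has probability at most $1/6$ of visiting no defect and returning a value other than $f(x)$. A silent error requires this of two branches. The branches are independent, so its probability is at most $3\cdot(1/6)^2=1/12$. □

We now describe the grid learner. It starts with all pools empty, so the tree is a path.

**Forming a hypothesis.** Let $\Lambda\le\log(2d)$ be the height of the tree, and $J$ the current maximum number of joins of a node. Along any chain of recursive calls, each node branches at most $\lfloor\log J\rfloor+1$ times. So every walk at an inner node is identified by a string over $\{1,2,3\}$ of length at most $\Lambda(\lfloor\log J\rfloor+1)$, which lists the branches taken.

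A *seed* assigns an independent uniform permutation of $[1,d]$ to each such string. A walk lowers its coordinates in the order given by its permutation. For each fixed $x$, a random seed produces exactly the distribution of Algorithm 2.

The learner draws $\rho=2\lceil\log(2|G|)\rceil=O(d\log K)$ independent seeds. It defines $h(x)$ as the most frequent result of the $\rho$ runs of $\mathrm{Eval}(\mathrm{root},x)$, breaking ties in a fixed way. Once the seeds are drawn, $h$ is a deterministic function.

**Handling a counterexample.** Given $x$, the learner repeats the $\rho$ runs and tests each visited pair for being a defect, using at most $d+1$ value queries per pair. If it finds a defect, it performs one repair as described next. In either case it then draws fresh seeds.

**Repair.** Let $(u',z)$ be the defect, where $u'$ has base $y'$ and scale $\lambda$. The node $u'$ is not the root, whose scale exceeds $d$. Let $u$ be its parent, with base $y$. Choose a set $I$ of $\lambda$ sensitive coordinates, and add to the pool of $u$ the point $p$ given by
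$$p_j=\begin{cases}\min\{c\in B_j\mid c>y'_j\}&\text{if }j\in I,\\ y_j&\text{otherwise.}\end{cases}$$
Create all nodes now required by Definition 4, with empty pools, and ask for the values of the new leaves. All existing nodes and pools are kept.

**Lemma 5.** Just before a repair, $u'$ fits $z$. The point $p$ is well defined and satisfies $D(p,y)=I$. Moreover, $p\le y\vee t$ for every corner $t$ of $z$.

*Proof.* The run entered $u'$ with a point that $u'$ fits, and $z$ lies between $y'$ and that point. So $u'$ fits $z$.

Let $t$ be a corner of $z$ and let $j\in I$. If $t_j\le y'_j$, then $z[j\leftarrow y'_j]$ lies between $t$ and $z$, contradicting the sensitivity of $j$. So $t_j$ is an element of $B_j$ above $y'_j$, and $y_j\le y'_j<p_j\le t_j$. □

**Lemma 6.** Whatever the history, with probability at least $1/2$ a fresh choice of seeds has the property that every counterexample to $h$ leads to a repair.

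*Proof.* Fix $x\in G$. By Lemma 4, the probability that at least $\rho/2$ of the runs on $x$ err silently is at most
$$2^\rho\,12^{-\rho/2}=3^{-\rho/2}\le\frac1{2|G|}.$$
So with probability at least $1/2$, this happens for no $x\in G$. If $h(x)\ne f(x)$, then at least $\rho/2$ runs on $x$ return a wrong value. One of them does not err silently, and therefore visits a defect. □

### 3.4. Query Complexity

It remains to bound the number of repairs. A repair raises each chosen coordinate by only one grid step above $y'$, and the same corner may cause many repairs at the same node. The next lemma shows that the pools nevertheless stay polynomial in $K$, independently of $d$.

**Lemma 7.** Every pool has at most $2K^{c_0+1}$ points, where $c_0=8\cdot48^2$.

*Proof.* Fix a node with base $y$ and scale $2\lambda$, and a corner set of size at most $K$. Charge each insertion into the pool to a corner, in this set, of the point $z$ of its defect. Let $p^1,\dots,p^N$ be the points charged to one corner $t$, in order of insertion. It suffices to show $N\le2K^{c_0}$, and we may assume $N\ge2$.

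Let $y^i$, $z^i$ and $I_i$ be the child base, the defect point and the coordinate set used for $p^i$. For $i<i'$, Lemma 5 gives $p^i\le y\vee t\le z^{i'}$. When $p^{i'}$ was inserted, $p^i$ was already in the pool and the child with base $y^{i'}$ fitted $z^{i'}$. Hence $|D(p^i,y^{i'})|\le\eta\lambda$.

This has two consequences. First, $p^{i'}$ exceeds $y^{i'}$ on all of $I_{i'}=D(p^{i'},y)$, so
$$\bigl|\{\,j\mid p^i_j\ge p^{i'}_j>y_j\,\}\bigr|\le\eta\lambda\qquad(i<i').\tag{1}$$
Second, let $W=D(y^N,y)$. Since $y^N$ is narrow, $|W|<48\lambda$. Since $I_i\setminus W\subseteq D(p^i,y^N)$,
$$|I_i\cap W|\ge(1-\eta)\lambda\qquad(i<N).\tag{2}$$
In particular, $W$ is non-empty.

For an interval $U\subseteq[1,N-1]$, let $\pi_{U,j}$ be the distribution of $p^i_j$ for a uniform $i\in U$. Define
$$\Phi(U)=\sum_{j\in W}H(\pi_{U,j}),$$
where $H$ is entropy in natural units. Since $|B_j|\le K$, we have $0\le\Phi(U)\le|W|\ln K$.

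Suppose $U$ is split into an earlier half $U_1$ and a later half $U_2$ of equal size. Let $\Delta_j$ be the total variation distance between $\pi_{U_1,j}$ and $\pi_{U_2,j}$. We claim that
$$\sum_{j\in W}\Delta_j\ge\lambda/2.\tag{3}$$

Put $\nu_j(c)=\min\{\pi_{U_1,j}(c),\pi_{U_2,j}(c)\}$ and $\alpha_j=\sum_{c>y_j}\nu_j(c)$. For independent uniform $i\in U_1$ and $i'\in U_2$,
$$\Pr[\,p^i_j\ge p^{i'}_j>y_j\,]\ \ge\sum_{c\ge c'>y_j}\nu_j(c)\,\nu_j(c')\ \ge\ \alpha_j^2/2 .$$
Summing over $W$ and using (1) gives $\sum_{j\in W}\alpha_j^2\le2\eta\lambda$. By the Cauchy–Schwarz inequality,
$$\sum_{j\in W}\alpha_j\le\sqrt{48\lambda\cdot2\eta\lambda}=0.4\,\lambda .$$
On the other hand,
$$\Delta_j=\sum_c\bigl(\pi_{U_2,j}(c)-\nu_j(c)\bigr)\ge\Pr[\,p^{i'}_j>y_j\,]-\alpha_j .$$
Summing over $W$ and using (2) gives $\sum_{j\in W}\Delta_j\ge(1-\eta-0.4)\lambda$, which proves (3).

The distribution $\pi_{U,j}$ is the average of $\pi_{U_1,j}$ and $\pi_{U_2,j}$, and it is at distance $\Delta_j/2$ from each. Its entropy exceeds their average entropy by their average Kullback–Leibler divergence from it. Pinsker's inequality says that divergence is at least twice the squared total variation distance, so this excess is at least $\Delta_j^2/2$. By (3) and Cauchy–Schwarz,
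$$\Phi(U)\ \ge\ \frac{\Phi(U_1)+\Phi(U_2)}2+\frac{\lambda^2}{8|W|}.$$

Let $k$ be the largest integer with $2^k\le N-1$. Applying the last inequality through $k$ successive halvings of $[1,2^k]$ gives
$$\frac{k\lambda^2}{8|W|}\le\Phi([1,2^k])\le|W|\ln K .$$
Thus $k\le c_0\ln K$, and $N\le2^{k+1}\le2K^{c_0}$. □

By Lemma 7, a node has at most $(2K^{c_0+1}+1)^r=K^{O(1)}$ joins. The tree has height at most $\log(2d)$, so it never has more than $K^{O(\log d)}$ nodes. Every repair is an insertion into a pool, so there is a bound $R=K^{O(\log d)}$ on the number of repairs that holds for all random choices.

Call a choice of seeds *good* if it has the property in Lemma 6. At most $R+1$ good choices can occur, and each choice is good with probability at least $1/2$ given the history. So the expected number of hypotheses is at most $2(R+1)$.

One run of $\mathrm{Eval}$ has branching depth $O(\log d\log K)$, so it makes $K^{O(\log d)}$ calls. Each call takes time polynomial in $K$ and $d$, when grid values are represented by their ranks. Every polynomial in $K$ and $d$ is itself $K^{O(\log d)}$. Hence drawing seeds, evaluating $h$, and handling a counterexample each take time $K^{O(\log d)}$. The ranks of $\mu(a)$ are determined by the tests $a_j\ge c$ with $c\in B_j$. So the program for $h(\mu(a))$ converts, within the same bound, into a circuit over these tests.

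These estimates hold for every grid learner started by Algorithm 1, whatever happened before it was started. Combining them with Lemma 1 gives our main result.

**Theorem 1.** Let $L_*$ be a regular language over $[1,\sigma]^d$ with $K$ corners, and let the teacher return arbitrary counterexamples of length at most $m$. Algorithm 1, with the randomized grid learner of Section 3.3, terminates with probability 1. It outputs a DFA for $L_*$ with the minimum number of states, whose transitions are circuits of size $K^{O(\log d)}$ over threshold tests. In expectation it asks $K^{O(\log d)}$ EQs and
$$K^{O(\log d)}\log m+O(dK\log\sigma)$$
MQs, and it runs in time $K^{O(\log d)}\,\mathrm{poly}(m,\log\sigma)$.

### 3.5. Low Dimensions

For small $d$, a different grid learner removes the dimension from the exponent of $K$. It uses the dyadic decomposition familiar from range searching [15].

Identify each $B_j$ with $[0,|B_j|-1]$ by rank, and let $\beta=\lceil\log K\rceil$. Let $\mathrm{down}(x)$ be the set of points obtained by rounding each $x_j$ down to a multiple of $2^{k_j}$, for some $k_j\in[0,\beta]$. Define $\mathrm{up}(t)$ in the same way by rounding up. Both sets have at most
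$$\Gamma=(\lceil\log K\rceil+1)^d$$
elements. The learner can compute $\mathrm{down}(x)$ without knowing $K$, since larger values of $k_j$ give no further points.

**Lemma 8.** If $t\le x$, then $\mathrm{up}(t)\cap\mathrm{down}(x)$ contains a point $p$ with $t\le p\le x$.

*Proof.* For each $j$, take the largest $k\le\beta$ such that $[t_j,x_j]$ contains a multiple of $2^k$. This multiple is unique. Indeed, for $k<\beta$, one of two consecutive multiples would be a multiple of $2^{k+1}$, and for $k=\beta$ we have $0\le t_j\le x_j<2^\beta$. So it is obtained both by rounding $t_j$ up and by rounding $x_j$ down. Let $p_j$ be this multiple. □

The learner keeps a set $P$, initially containing only the least point of $G$, and the values $f(p\vee p')$ for all $p,p'\in P$. A point $p\in P$ *wins at* $x$ if $p\le x$ and $f(p\vee p')=f(p)$ for every $p'\in P$ below $x$. The hypothesis $h(x)$ is $f(p)$ for the first winner $p$, or the value at the least point if there is no winner. On a counterexample $x$, the learner adds $\mathrm{down}(x)$ to $P$.

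Suppose $P$ contains a corner $p^*$ of $x$. Then $p^*$ wins at $x$, and every winner $p$ satisfies $f(p)=f(p\vee p^*)=f(x)$. So a counterexample $x$ has no corner in $P$.

Now fix a corner set of size at most $K$, and let $t$ be a corner of the counterexample $x$ in it. The point given by Lemma 8 is also a corner of $x$. It is therefore a member of $\mathrm{up}(t)$ that enters $P$ for the first time. Consequently there are at most $K\Gamma$ counterexamples, $|P|\le1+K\Gamma^2$, and the learner asks for $O(K^2\Gamma^4)$ values. Lemma 1 now gives the following.

**Theorem 2.** Under the assumptions of Theorem 1, Algorithm 1 with this deterministic grid learner identifies $L_*$ with $O(dK^3\Gamma)$ EQs and $O(dK^5\Gamma^4\log m+dK\log\sigma)$ MQs. Its running time is polynomial in $K$, $\Gamma$, $m$ and $\log\sigma$. In particular, it is polynomial in $K$, $m$ and $\log\sigma$ when $d=O(\log K/\log\log K)$.

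## 4. Discussion

We have shown that automata with monotone partitions of a vector alphabet can be learned from arbitrary counterexamples, with the dimension entering the exponent only logarithmically. Neither learner uses the value of $\sigma$. As in [4], they therefore also work over $[1,\infty)^d$ for targets with finitely many corners, with $\sigma$ read as the largest coordinate in a counterexample.

The proof of Theorem 1 uses less than Definition 1 provides. For a corner $t\le x$, it needs only that $f(x[j\leftarrow c])=f(x)$ for all $j$ and all $c\in[t_j,x_j]$. So Theorem 1 also holds when $K$ is defined by this weaker condition, which constrains $d$ line segments rather than a whole box.

We have not obtained polynomial time for unrestricted $d$, and we have no lower bound showing that the exponent must grow. The constant in the exponent of Theorem 1 is far too large for practical use, and we have not tried to optimize it. It also remains to be seen whether the bound $K^{O(\log d)}$ can be achieved deterministically, or with hypotheses that list their corners explicitly.

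## References

[1] D. Angluin, "Learning regular sets from queries and counterexamples," *Information and Computation*, vol. 75, no. 2, pp. 87–106, 1987.

[2] R. L. Rivest and R. E. Schapire, "Inference of finite automata using homing sequences," *Information and Computation*, vol. 103, no. 2, pp. 299–347, 1993.

[3] I.-E. Mens and O. Maler, "Learning regular languages over large ordered alphabets," *Logical Methods in Computer Science*, vol. 11, no. 3, 2015.

[4] K. Chubachi, Diptarama, R. Yoshinaka, and A. Shinohara, "Query learning of regular languages over large ordered alphabets," in *Workshop on Learning and Automata (LearnAut)*, 2017.

[5] G. Argyros and L. D'Antoni, "The learnability of symbolic automata," in *CAV*, 2018, pp. 427–445.

[6] A. Beimel and E. Kushilevitz, "Learning boxes in high dimension," *Algorithmica*, vol. 22, pp. 76–90, 1998.

[7] E. Takimoto, Y. Sakai, and A. Maruoka, "The learnability of exclusive-or expansions based on monotone DNF formulas," *Theoretical Computer Science*, vol. 241, pp. 37–50, 2000.

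[8] N. H. Bshouty, "On exact learning of $d$-monotone functions," arXiv:2502.01265, 2025.

[9] D. Guijarro, V. Lavín, and V. Raghavan, "Monotone term decision lists," *Theoretical Computer Science*, vol. 259, pp. 549–575, 2001.

[10] N. Littlestone, "Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm," *Machine Learning*, vol. 2, no. 4, pp. 285–318, 1988.

[11] P. Gopalan, N. Nisan, R. A. Servedio, K. Talwar, and A. Wigderson, "Smooth Boolean functions are easy: Efficient algorithms for low-sensitivity functions," in *ITCS*, 2016.

[12] Z. Jiang, K. Munagala, and K. Wang, "Approximately stable committee selection," in *STOC*, 2020.

[13] M. Charikar, A. Lassota, P. Ramakrishnan, A. Vetta, and K. Wang, "Six candidates are often enough to win a voter majority," in *STOC*, 2025.

[14] W. T. Gowers and J. Long, "The length of an $s$-increasing sequence of $r$-tuples," *Combinatorics, Probability and Computing*, vol. 30, 2021.

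[15] J. L. Bentley, "Multidimensional divide-and-conquer," *Communications of the ACM*, vol. 23, no. 4, pp. 214–229, 1980.
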